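# Limits of Ignoring an Obstructive Fitness Function in a Hill Climber Adjusted with Q-learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random Mutation Hill Climber controlled by greedy Q-learning is known to ignore the auxiliary function ZeroMax and to solve OneMax in $\Theta(N\log N)$ expected steps. We determine how far this extends to an arbitrary auxiliary function. We consider standard Q-learning with one auxiliary function, zero initial values, the target fitness as the state, and a constant learning rate and discount factor in $(0,1)$. On OneMax, one explicit auxiliary function forces $\Omega(N^2/\log N)$ expected steps for every fixed exploration rate $\varepsilon=\varepsilon(N)$, and a suitable rate attains this bound for all auxiliary functions. A state-dependent rate restores $\Theta(N\log N)$. For general unimodal targets there is no such remedy. We construct one with at most $N$ fitness values which the hill climber solves in $O(N^2)$ expected steps, while with a suitable auxiliary function the adjusted algorithm needs $2^{\Omega(\sqrt N/\log N)}$ steps with probability $1-o(1)$, however the rate is varied. The example uses large integer fitness values, and we show that this is necessary.**

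## I. Introduction

The EA + RL method [2] lets a reinforcement learning (RL) agent decide which fitness function an evolutionary algorithm (EA) uses for selection. Nothing is known about the auxiliary functions in advance, so the method should lose little when they are harmful.

Buzdalov, Buzdalova and Shalyto [1] proved the first result of this kind. Their agent learns to ignore ZeroMax, the number of zeros, while optimizing OneMax, the number of ones. They also found that random exploration is harmful on this problem. As a general goal, they proposed to show that obstructive functions cannot make EA + RL worse than the underlying algorithm.

In this paper we keep their setting and allow the auxiliary function to be arbitrary. On OneMax we find the order of the worst-case runtime under the best fixed exploration rate. It is $N^2/\log N$, so the goal is not reachable with a fixed rate. We then show that a state-dependent rate reaches it on OneMax up to a constant factor, and that no choice of rates reaches it on all unimodal targets.

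## II. Previous Results and Motivation

### A. EA + RL Method

There is a *target* function $f_1$, which is to be maximized, and an *auxiliary* function $f_0$. In each step the agent selects the function by which parent and offspring are compared. Its state is the current target fitness, and its reward is the change of this fitness.

### B. Previous Results

For OneMax with ZeroMax, Random Mutation Hill Climber (RMHC) with greedy Q-learning needs $\Theta(N\log N)$ expected steps [1]. An $O(N\log N)$ bound also holds for the $(1+1)$ EA [3]. A constant exploration rate makes the runtime of the adjusted RMHC exponential [4]. Lemma 3 below is a quantitative form of that result. It uses the standard level-by-level recurrence, as in [1] and in the analysis of move acceptance hyper-heuristics [9].

It is also known that a greedy agent can learn a wrong function and get stuck [5], [7]. Proposed remedies include preserving the best individual [6], restarts [7] and modified rewards [8]. These works analyze particular auxiliary functions. We are not aware of earlier matching bounds for the worst case over all auxiliary functions.

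Two lower bounds from reinforcement learning are related. For non-stationary bandits, Mendelson and Tadmor [10] combine the costs of too little and too much exploration in one instance, as we do in Section IV. Q-learning is also exponentially slow on "combination locks", where it sees no reward for a long time (see [11, Appendix A]). In our problems, selecting $f_1$ always gives a positive reward with probability at least $1/N$.

### C. Motivation

The Learning Lemma of [1] says that the agent selects $f_1$ in every state that it has left once. This holds because ZeroMax never earns a positive reward. A general auxiliary function may earn a reward in some state and later do harm in the same state. Exploration is needed to correct such a mistake, but it causes new mistakes. Our aim is to quantify this conflict.

## III. Model Problems and Algorithm

### A. Problems

Both functions are defined on $\{0,1\}^N$, and $|x|$ is the number of ones in $x$. In Sections IV and V, $f_1(x)=|x|$. In Section VI, $f_1$ is *unimodal*: every non-optimal string can be strictly improved by flipping one bit.

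### B. RMHC + Q-learning Algorithm

Let $V(s)=\max\{Q(s,0),Q(s,1)\}$.

**Algorithm 1** RMHC + ε-greedy Q-learning

```
X ← string of N zeros;  Q(s,I) ← 0 for all s and I
while X is not optimal for f_1 do
    s ← f_1(X)
    with probability ε choose I ∈ {0,1} uniformly,
        otherwise choose I maximizing Q(s,I), breaking ties uniformly
    Y ← X with one uniformly chosen bit flipped
    if f_I(Y) ≥ f_I(X) then X ← Y
    s' ← f_1(X);  r ← s' − s
    Q(s,I) ← (1−α)·Q(s,I) + α·(r + γ·V(s'))
end while
```

The runtime $T$ is the number of steps, that is, iterations of the loop. The parameters $\alpha,\gamma\in(0,1)$ are constants, other constants may depend on them, and $N$ is sufficiently large. An exploration rate is *fixed* if it does not change during the run. A fixed rate may depend on $N$.

The update is the standard Q-learning rule [12], as in [8]. The listing in [1] has $\gamma r+V(s)$ in place of $r+\gamma V(s')$. Lemmas 2 and 3 hold for that rule too, with the same proofs. All other results are claimed for the standard rule only.

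### C. Basic Properties

Put
$$H=\frac1{1-\gamma},\qquad \lambda=1-\alpha(1-\gamma),\qquad \beta=\frac\gamma\lambda .$$
Then $\gamma<\beta<1$. For step $t$, let $s_t$ be the state, $v_t$ the value $V(s_t)$ and $q_t$ the selected entry, all taken before the step. Let $r_t$ be the reward and $y_t=r_t+\gamma V(s_{t+1})$ the quantity used in the update. The selected entry changes by $\alpha(y_t-q_t)$.

A step is *idle* if it does not change the state. A *visit* is a maximal sequence of consecutive steps made in one state. A function with a maximal entry is selected with probability at least $1/2$. A function with a strictly smaller entry is selected with probability $\varepsilon/2$.

**Lemma 1.** *Suppose that all rewards lie in $[-\rho,\rho]$.*

1. *At all times $0\le Q(s,1)\le H\rho$ and $-\rho\le Q(s,0)\le H\rho$. In particular, $V(s)\ge0$.*
2. *In an idle step, the selected entry is multiplied by $\lambda$ if it is maximal. If it is at most the other entry, it remains so.*
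3. *In every step $y_t\le r_t+\beta v_{t+1}$.*

*Proof:* The first claim follows by induction, since $-\rho\le y_t\le\rho+\gamma H\rho=H\rho$, and $y_t\ge0$ when $f_1$ is selected. An idle step replaces $q_t$ with $(1-\alpha)q_t+\alpha\gamma v_t$. This gives the second claim. It also gives $v_{t+1}\ge\lambda v_t$, so $y_t=\gamma v_t\le\beta v_{t+1}$. In any other step $y_t=r_t+\gamma v_{t+1}$. ■

## IV. Main Result

Let $T^*(N,\varepsilon)$ be the maximum of $E[T]$ over all $f_0$, for the target OneMax and the fixed rate $\varepsilon$. We use the convention $1/0=\infty$.

**Theorem 1.** *There are constants $c,C>0$ such that for all $\varepsilon\in[0,1]$*
$$c\left(\frac N\varepsilon+Ne^{c\varepsilon N}\right)\le T^*(N,\varepsilon)\le C\left(\frac N\varepsilon+Ne^{C\varepsilon N}\right).$$
*The lower bound holds for one function $f_0$ that does not depend on $\varepsilon$, $\alpha$ or $\gamma$. Moreover,*
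$$\min_\varepsilon T^*(N,\varepsilon)=\Theta(N^2/\log N).$$

*Proof:* We first construct a function that punishes both small and large rates. For the upper bound, we estimate the length of one visit. Then we bound the number of visits by using sums of table entries as potentials. The last subsection combines the estimates.

Let $p_s=(N-s)/N$. Denote by $\tau_s$, $u_s$ and $d_s$ the expected numbers of steps, of moves up and of moves down made in state $s$.

### A. Trap Lemma

Split the string into halves of lengths $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $\pi(x)\in\{0,1\}$ be the parity of the number of ones in the first half, and let $M=2\lfloor N/8\rfloor$. Define
$$f_0(x)=\begin{cases}2\pi(x), & |x|\le M,\ |x|\text{ even},\\ 1, & |x|\le M,\ |x|\text{ odd},\\ -|x|, & |x|>M.\end{cases}\tag{1}$$

**Lemma 2.** *For function (1) and an absolute constant $c>0$, we have $T\ge cN/\varepsilon$ with probability $1-e^{-\Omega(N)}$. In particular, for $\varepsilon=0$ the optimum is found with probability $e^{-\Omega(N)}$.*

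*Proof:* Let $t_j\le\infty$ be the time of the first arrival at state $j$. Take a multiple $s$ of four with $N/8\le s\le M-2$. At time $t_{s-1}$ all entries of the states $s-1$, $s$ and $s+1$ are zero. In these states each half contains at least $N/5$ zeros. Consider three consecutive steps starting at time $t_{s-1}$.

1. The agent selects $f_1$, and a zero is flipped so that $\pi$ becomes $0$. This has probability at least $1/10$. Now $f_0=0$, and some half, which we call heavy, contains at least $N/16$ ones.
2. The agent selects $f_0$, and a zero is flipped in the other half. This has probability at least $1/10$. The move is accepted, and $Q(s,0)$ becomes positive.
3. The agent selects $f_0$, and a one is flipped in the heavy half. This has probability at least $1/32$. The move is accepted, because the new string has $s$ ones and $\pi=1$.

The individual is now a strict local maximum of $f_0$, and $Q(s,0)>0=Q(s,1)$. Idle steps with $f_0$ preserve this inequality. So nothing moves until exploration selects $f_1$, which has probability $\varepsilon/2$ per step. With probability at least $1/2$, this takes at least $1/\varepsilon$ steps.

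Hence $t_{s+3}\ge t_{s-1}+1/\varepsilon$ with probability at least $1/6400$, whatever happened before $t_{s-1}$. The inequality holds trivially if $t_{s-1}=\infty$. There are $N/32-O(1)$ choices of $s$, and their time intervals do not overlap. The number of $s$ satisfying the inequality therefore dominates a binomial variable with mean $\Omega(N)$. The Chernoff bound completes the proof. ■

### B. Cost of Exploration

**Lemma 3.** *For function (1), $E[T]\ge N\,2^{\varepsilon N/8-2}$.*

*Proof:* We may assume that $E[T]$ is finite. For $s\ge N/2$, the function $f_0$ accepts every flip of a one, so $d_s\ge\varepsilon\tau_s/4$. In addition, $u_s\le p_s\tau_s$, $u_{s-1}\ge d_s$ and $u_{N-1}=1$. Thus $\tau_{N-1}\ge N$, and for $1\le k\le N/2$
$$\tau_{N-k-1}\ge\frac{N}{k+1}\,d_{N-k}\ge\frac{\varepsilon N}{4(k+1)}\,\tau_{N-k}.$$
The factor is at least $2$ while $k+1\le\varepsilon N/8$. So $\tau_{N-k}\ge N2^{k-1}$ for $k=\max\{1,\lfloor\varepsilon N/8\rfloor\}$. ■

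Lemmas 2 and 3 give the lower bound on $T^*(N,\varepsilon)$.

### C. Length of a Visit

From here on $f_0$ is arbitrary, and the rate $\varepsilon_s>0$ may depend on the state. The next lemma holds for any target.

**Lemma 4.** *Suppose that mutation improves every individual of target fitness $s$ with probability at least $p$. Then a visit to $s$ has expected length $O(1/\varepsilon_s+1/p)$, conditional on any history before it.*

*Proof:* After at most $2/\varepsilon_s$ expected steps, the visit ends or $f_1$ is selected.

After any idle step with $f_1$ we have $Q(s,1)\ge\alpha\gamma\,Q(s,0)$. Let $K$ be an integer constant with $\lambda^K\le\alpha\gamma$. By Lemma 1, at most $K$ further idle steps with $f_0$ give $Q(s,0)\le Q(s,1)$, and idle steps with $f_0$ preserve this. So after at most $K+2$ expected steps, the visit ends or $f_1$ is selected again.

Each selection of $f_1$ ends the visit with probability at least $p$. The expected length is thus at most $2/\varepsilon_s+(K+2)/p$. ■

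In the upper bounds we cut the run after an arbitrary fixed number of steps, so that all expectations are finite. No estimate depends on the cut, and monotone convergence removes it. On OneMax we have $d_{s+1}\le u_s\le d_{s+1}+1$, and Lemma 4 gives
$$\tau_s=O\big((1+u_s+d_s)(1/\varepsilon_s+1/p_s)\big).\tag{2}$$

### D. Number of Moves

In this subsection assume that $\varepsilon_s\le\varepsilon^*:=(1-\beta)/2$ for all $s$.

Call a step *negative* if $q_t<0$, and let $b_s$ be the expected number of negative steps in state $s$. Whenever $Q(s,0)<0$, a step in $s$ is negative with probability $\varepsilon_s/2$ and moves up with probability at least $p_s/2$. Therefore
$$b_s\le\varepsilon_su_s/p_s.\tag{3}$$

The next lemma takes the place of the Learning Lemma. Its idea is that rewards cancel along a cycle of states, while discounting steadily removes value from the table. Put $\kappa=(1+\beta)/(2\beta)>1$.

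**Lemma 5.** *Let $w_0,\dots,w_{N-1}$ be positive weights with $w_s\le w_{s+1}\le\kappa w_s$. Then, for a constant $C_0$,*
$$\sum_s w_su_s\le C_0\sum_s w_s\left(1+\frac{\varepsilon_s}{p_s}u_s\right).$$

*Proof:* Write $W=\sum_s w_s$ and $S=E\sum_t w_{s_t}v_t$. The potential $\sum_s w_s(Q(s,0)+Q(s,1))$ starts at zero and is never below $-W$. Step $t$ changes it by $\alpha w_{s_t}(y_t-q_t)$. By Lemma 1,
$$\sum_t w_{s_t}q_t\le\frac W\alpha+\sum_t w_{s_t}r_t+\beta\sum_t w_{s_t}v_{t+1}.\tag{4}$$

Pair each move from $s+1$ to $s$ with the preceding move from $s$ to $s+1$. A pair contributes $w_s-w_{s+1}\le0$ to the sum of weighted rewards. At most one move up from each state is unpaired, so this sum is at most $W$.

For every step except the last, $w_{s_t}\le\kappa w_{s_{t+1}}$. Hence the last term of (4) has expectation at most $\kappa\beta S+HW$.

Given the past, $q_t=v_t$ with probability at least $1-\varepsilon^*/2$, and always $q_t\ge-1$. So the left side of (4) has expectation at least $(1-\varepsilon^*/2)S-\sum_s w_sb_s$. Altogether,
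$$\frac{1-\beta}4\,S\le\left(\frac1\alpha+1+H\right)W+\sum_s w_sb_s.\tag{5}$$

If a move up from $s$ is not a negative step, it leaves $V(s)\ge\alpha$. Then $v_t\ge\alpha$ at the next step made in $s$, and such a step exists for all moves up from $s$ except possibly the last. Consequently
$$\sum_s w_su_s\le W+\sum_s w_sb_s+S/\alpha .$$
Substituting (5) and (3) proves the lemma. ■

Lemma 5 is not enough in states where $\varepsilon_s/p_s$ is large. For these states we need an estimate that involves one state only.

**Lemma 6.** *For a constant $C_0$ and every $s<N$,*
$$d_s\le C_0\,(1+\varepsilon_s/p_s)(1+u_s).$$

*Proof:* Fix $s$ and write $a^+=\max\{a,0\}$. Consider the potential
$$\Psi=Q(s,0)+Q(s,1)+\sum_{j<s}\ \sum_{I\in\{0,1\}}\big(Q(j,I)-(s-j)\big)^+ .$$
It starts at zero and is never below $-1$. Let $e_t=(v_t-(s-s_t))^+$ if $s_t\le s$, and $e_t=0$ otherwise. If $s_t\le s$ and $s_{t+1}\le s$, then Lemma 1 gives
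$$y_t-(s-s_t)\le\beta v_{t+1}-(s-s_{t+1})\le\beta e_{t+1}-(1-\beta)(s-s_{t+1}).\tag{6}$$

Let $\Delta_t$ be the change of $\Psi$ in step $t$, divided by $\alpha$. There are three cases.

1. If $s_t>s$, then $\Delta_t=0\le\beta e_{t+1}-\beta e_t$.
2. If $s_t<s$, then the convexity of $a\mapsto a^+$ and (6) give $\Delta_t\le\beta e_{t+1}-(q_t-(s-s_t))^+$.
3. If $s_t=s$, then $\Delta_t=y_t-q_t$. We use $y_t\le H$ for a move up and (6) otherwise. With brackets denoting indicators,
$$\Delta_t\le\beta e_{t+1}-q_t+H\,[\text{move up}]-(1-\beta)\,[\text{move down}].$$

Given the past, $q_t=v_t$ with probability at least $1-\varepsilon^*/2\ge\beta$. So in case 2 the subtracted term has conditional expectation at least $\beta e_t$. In case 3, the conditional expectation of $q_t$ is at least $\beta e_t$ minus the probability of a negative step.

Now take expectations and sum over $t$. The terms $\beta(e_{t+1}-e_t)$ telescope to at most $H$, and we get
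$$-1/\alpha\le H+Hu_s-(1-\beta)d_s+b_s .$$
Together with (3), this proves the lemma. ■

We take one constant $C_0\ge1$ for both lemmas.

### E. Runtime Analysis

Let the rate be fixed, with $0<\varepsilon\le\varepsilon^*$. Put $k_0=\min\{N,\lceil2C_0\varepsilon N\rceil\}$, and call the states $N-1,\dots,N-k_0$ *high*.

Let $a_k=1+u_{N-k}$. Then $a_1\le2$, and by Lemma 6
$$a_{k+1}\le2+d_{N-k}\le(C_0+2)(1+\varepsilon N/k)\,a_k .$$
Since $\varepsilon N\le k_0$, we have $\prod_{k\le k_0}(1+\varepsilon N/k)\le\binom{2k_0}{k_0}\le4^{k_0}$. Hence
$$A:=\sum_{k\le k_0}a_k\le2k_0(4C_0+8)^{k_0}=e^{O(1+\varepsilon N)}.$$

In every state that is not high, $\varepsilon/p_s\le1/(2C_0)$. Let $U=\sum_s u_s$. Lemma 5 with unit weights gives $U\le C_0N+U/2+C_0\varepsilon NA$, so $U=O(N+\varepsilon NA)$.

Now sum (2), using $\sum_s d_s\le U$. In the states that are not high, $1/p_s\le1/\varepsilon$. In the high states, $1/p_s\le N$, and the sum of $1+u_s+d_s$ is $O((1+\varepsilon N)A)$ by Lemma 6. Thus, for a constant $C$,
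$$E[T]=O\left(\frac{N+U}\varepsilon+N(1+\varepsilon N)A\right)=O\left(\frac N\varepsilon+Ne^{C\varepsilon N}\right).$$

Next let $\varepsilon>\varepsilon^*$. From any configuration, the algorithm climbs straight to the optimum with probability at least $\prod_{k=1}^N\frac{\varepsilon k}{2N}\ge(\varepsilon^*/(2e))^N$. So $E[T]\le N(2e/\varepsilon^*)^N\le Ne^{C\varepsilon N}$ for a suitable $C$. This proves the upper bound.

It remains to minimize over $\varepsilon$. The rate $\varepsilon=\ln N/(2CN)$ gives $O(N^2/\log N)$. Conversely, Lemma 2 gives $\Omega(N^2/\log N)$ for $\varepsilon\le8\log_2N/N$, and Lemma 3 gives at least $N^2/4$ for larger $\varepsilon$. ■

## V. On State-Dependent Exploration

Function (1) requires frequent exploration far from the optimum and rare exploration close to it. A rate that follows this pattern works for every auxiliary function.

**Theorem 2.** *Let $\varepsilon_s=c(N-s)/N$, where $c>0$ is a sufficiently small constant. Then Algorithm 1 solves OneMax in $\Theta(N\log N)$ expected steps, uniformly over all $f_0$.*

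*Proof:* Every state must be left upwards, so $E[T]\ge\sum_s1/p_s=\Omega(N\log N)$.

For the upper bound, let $c\le\min\{\varepsilon^*,1/(2C_0)\}$ and $D=1/(\kappa-1)$. The weights $w_s=1/(N-s+D)$ satisfy the condition of Lemma 5. Since $\varepsilon_s/p_s=c$, the lemma gives
$$\sum_s w_su_s\le2C_0\sum_s w_s=O(\log N).$$
Also $w_sd_s\le\kappa w_{s-1}u_{s-1}$ for $s\ge1$, and $1/\varepsilon_s+1/p_s=O(Nw_s)$. Summing (2) gives $E[T]=O(N\log N)$. ■

## VI. On Unimodal Target Functions

We now show that Theorem 2 has no analogue for unimodal targets, even if the agent has no more states than on OneMax. An *exploration schedule* chooses the rate $\varepsilon\in[0,1]$ before each step as an arbitrary function of the history. It may be tailored to the problem.

**Theorem 3.** *There are a unimodal function $f_1$ and an auxiliary function $f_0$, independent of $\alpha$ and $\gamma$, with the following properties.*

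1. *The function $f_1$ takes at most $N$ values, all of them integers of absolute value below $2^N$. RMHC optimizes it in at most $N^2$ expected steps from any start.*
2. *For every exploration schedule, Algorithm 1 needs $2^{\Omega(\sqrt N/\log N)}$ steps with probability $1-o(1)$.*

*Proof:* We build a row of peaks separated by valleys. The function $f_1$ leads from a peak to the next one over a narrow bridge, while $f_0$ leads into the valleys. Climbing out of a valley is rewarded so well that the agent keeps a high estimate of $f_0$. As a result, the individual drifts away from the optimum.

### A. Construction

Put
$$\ell=\lfloor\sqrt N/\ln N\rfloor,\qquad B=2^\ell,\qquad R=B^{\ell+2},\qquad m=\lceil0.9N\rceil .$$
Write $x=(z,\sigma_0,\sigma_1)$ with $z\in\{0,1\}^{N-2}$, and let $i=|z|$. The functions are defined in Table I, where $0\le j<\ell$ and $h\in\{0,1,2\}$.

**TABLE I. The target and the auxiliary function**

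| Name | $\sigma_0\sigma_1$ | $i$ | $f_1$ | $f_0$ |
|---|---|---|---|---|
| training valley $j$ | 00 | $2j$ | $j$ | $i$ |
| training peak $j$ | 00 | $2j+1$ | $R-1-j$ | $i$ |
| slope | 00 | $2\ell\le i<m$ | $i$ | $i$ |
| peak $j$ | 00 | $m+2j$ | $B^{j+1}$ | $m$ |
| valley $j$ | 00 | $m+2j+1$ | $j$ | $m$ |
| optimum | 00 | $i\ge m+2\ell$ | $R$ | $m$ |
| optimum | 10 | $2j+1$ | $R$ | $-1$ |
| bridge $j$ | 10 for even $j$, 01 for odd $j$ | $m+2j+h$ | $B^{j+1}+1+h$ | $-1$ |
| all other strings | | | $-\sigma_0-\sigma_1$ | $-2$ |

We call the optima with $\sigma_0\sigma_1=00$ and $i=m+2\ell$ *peak* $\ell$. Note that training valley $j$ and valley $j$ are the same state $j$ for the agent.

The function $f_1$ is unimodal:

- Valleys of both kinds and the slope are improved by increasing $i$.
- A training peak is adjacent to an optimum.
- Peak $j$ is improved by entering bridge $j$, which ascends to peak $j+1$.
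- A string from the last row is improved by clearing a $\sigma$-bit.

There are at most $m+4\ell+3\le N$ values, and RMHC waits at most $N$ expected steps for each improvement. This proves the first property.

### B. Training Phase

Say that *training succeeds* if every mutation flips a zero of $z$ until $i$ reaches $2\ell+1$. In this phase, any other mutation has probability at most $\eta=(2\ell+2)/N$ per step.

In a training valley and on the slope, both functions accept the flip of a zero of $z$. In a training peak, both entries stay zero until it is left, so $f_0$ is selected with probability $1/2$ and accepts such a flip. Thus each step increases $i$ with probability at least $(1-\eta)/2$. Training fails with probability at most $2\eta(2\ell+1)=o(1)$.

From now on assume that training succeeds. Leaving training valley $j$ earned a reward of at least $R/2$, so after training
$$V(j)\ge\alpha R/2\qquad(0\le j<\ell).\tag{7}$$

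For $2\ell<i<m$, both functions accept exactly the moves that increase $i$. So the individual arrives at peak $0$. Afterwards it stays within the peaks, valleys and bridges, and it can finish only at peak $\ell$. Between two consecutive visits to peaks, the index of the peak changes by at most one.

At peak $j<\ell$, the function $f_1$ accepts exactly one mutation, the one that enters bridge $j$. The function $f_0$ accepts exactly the mutations that enter a valley.

### C. Persistence Lemma

Call a step *lucky* if its mutation flips a zero of $z$. Until the run ends, a step is lucky with probability at least $1/20$, given the past and the selected function.

Let $L$ be the largest integer such that $\theta:=(1-\alpha)^L\ge B^{-1/4}$. Then $L=\Theta(\ell)$. For each $j<\ell$ consider two sequences of steps: those made in valley $j$, and those made at peak $j$ with $f_0$ selected. A *failure* is either of the following events.

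1. One of these sequences contains $L$ consecutive unlucky steps.
2. The first visit to some peak $j<\ell$ ends with a move accepted by $f_1$.

Whether a step belongs to a sequence is decided before its mutation is drawn. By a union bound over the starting step, the first event occurs within $t$ steps with probability at most $t(19/20)^L$.

During the first visit to a peak both entries are zero, so both functions are equally likely. The function $f_1$ accepts one mutation and $f_0$ accepts at least $N/20$. Hence the second event has probability at most $20\ell/N$.

**Lemma 7.** *Until a failure occurs, $Q(B^{j+1},0)\ge1$ for every peak $j<\ell$ whose first visit has ended.*

*Proof:* Rewards in valleys are nonnegative. So the entries of a valley are nonnegative, and an update keeps at least a $1-\alpha$ fraction of an entry.

A lucky step in valley $j$ leads to peak $j+1$ under both functions and earns at least $B^{j+2}/2$. Fewer than $L$ steps have been made in this valley since the last lucky one, or since training if there was none. With (7) and $R\ge B^{j+2}$, this gives
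$$V(j)\ge\alpha\theta B^{j+2}/2 .$$

During the first visit to peak $j\ge1$, the same lower bound holds for $V(j-1)$. Indeed, among the earlier steps in valley $j-1$ only the last can be lucky. So there were at most $L$ of them, and (7) gives $V(j-1)\ge\alpha\theta R/2$.

Call a step with $f_0$ at peak $j$ *refreshing* if it is lucky or ends the first visit. A refreshing step has
$$y_t+B^{j+1}\ge\gamma\alpha\theta B^{j+2}/2,$$
and every other step at this peak has $y_t+B^{j+1}\ge0$.

Let $P=Q(B^{j+1},0)+B^{j+1}$. A step with $f_0$ at peak $j$ replaces $P$ with $(1-\alpha)P+\alpha(y_t+B^{j+1})$, so $P\ge0$ always. The first visit ended with a refreshing step, and fewer than $L$ updates of $P$ have followed the latest refreshing step. Therefore
$$P\ge\frac{\gamma\alpha^2\theta^2}2B^{j+2}\ge\frac{\gamma\alpha^2\sqrt B}2\,B^{j+1}\ge2B^{j+1}$$
for large $N$, which proves the lemma. ■

### D. Runtime Analysis

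Consider a visit to peak $j$, $1\le j<\ell$, that begins before any failure. We claim that with probability $1-o(1)$ the agent selects $f_0$ during this visit.

If this is the first visit, each step selects $f_0$ with probability $1/2$. Otherwise, by Lemmas 7 and 1, the entry of $f_0$ is at least $1$ and the entry of $f_1$ is at most $H(R+2)$. While the entry of $f_1$ is larger, each idle step with $f_1$ multiplies it by $\lambda$. After $O(\log R)=O(\ell^2)$ such steps the entry of $f_0$ is maximal, and it stays maximal until $f_0$ is selected. Each step then selects $f_0$ with probability at least $1/2$, whatever the rate is.

In both cases, $O(\ell^2)$ expected steps of the visit precede the first selection of $f_0$. Each of them leaves the peak with probability $1/N$. Since $\ell^2/N=o(1)$, the claim follows.

The first step with $f_0$ flips a one of $z$ with probability at least $0.9$ and then enters valley $j-1$. With probability at least $0.9$ the next step does the same and enters peak $j-1$, under either function. Thus the next visited peak is $j-1$ with probability at least $0.81-o(1)\ge3/4$.

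Let $J_1=1,J_2,\dots$ be the indices of the peaks visited from some arrival at peak $1$ onwards, stopped at $0$ or $\ell$. Replace $3^{J_n}$ with zero if the $n$-th visit never begins or begins after a failure. Since $\frac34\cdot\frac13+\frac14\cdot3=1$, the resulting sequence is a nonnegative supermartingale. So peak $\ell$ is reached before peak $0$ and before a failure with probability at most $3^{1-\ell}$.

There are at most $t$ arrivals at peak $1$ in $t$ steps. Collecting all estimates,
$$\Pr[T\le t]\le o(1)+t\,(19/20)^L+t\,3^{1-\ell}.$$
This is $o(1)$ for $t=2^{c\ell}$ with a small constant $c>0$. ■

### E. Large Fitness Values Are Necessary

The example has few fitness values, but they are large. With polynomially bounded integer values, no superpolynomial bound can hold for all exploration rates.

**Theorem 4.** *Let $f_1$ be unimodal with values in $\{0,\dots,R\}$, $R\ge1$, and let $\varepsilon=c/(NR)$ for a sufficiently small constant $c>0$. Then $E[T]=O(NR^4)$ for every $f_0$.*

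*Proof:* We cut the run as before and repeat the proof of Lemma 5 with unit weights. Let $U$ be the expected number of improving steps, and let $S=E\sum_t v_t$. As in (3), the expected number of negative steps is at most $\varepsilon NU$.

By Lemma 1, $q_t\ge-R$, $v_t\le HR$, and the sum of all entries is at least $-R^2$. The sum of all rewards is at most $R$. In place of (5) we obtain
$$\frac{1-\beta}4\,S\le\frac{R^2}\alpha+R+HR+\varepsilon NRU .$$
An improving step earns at least $1$, so as before $U\le R+\varepsilon NU+S/\alpha$. For small $c$, these two inequalities give $U=O(R^2)$.

An improving step gains at most $R$ and a worsening step loses at least $1$. So the expected number of worsening steps is at most $R+RU=O(R^3)$. There are thus $O(R^3)$ visits in expectation, and by Lemma 4 each has expected length $O(NR)$. ■

## VII. Conclusion

We determined how far the $\Theta(N\log N)$ bound of [1] extends to an arbitrary auxiliary function, for zero initial values and constant $\alpha$ and $\gamma$. On OneMax, the best fixed exploration rate gives a worst-case expected runtime of $\Theta(N^2/\log N)$, while a rate proportional to the distance from the optimum gives $\Theta(N\log N)$. On unimodal targets with polynomially bounded integer values, a suitable rate guarantees polynomial time. A small number of values alone gives no such guarantee, whatever the exploration schedule.

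Our upper bounds cover one auxiliary function. With several of them, exploration can retry a discarded function while the agent is trapped by another, so the argument for (3) no longer applies. The worst-case runtime in that setting remains open, as does the case of the $(1+1)$ EA.
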